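# Local minimizers suffice: optimal rates of the forward-backward particle algorithm with Coulomb repulsion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equation
$$\partial_t\mu=\operatorname{div}(\mu\nabla V)+\operatorname{div}(\mu(\nabla W*\mu))+\Delta\mu$$
in dimension $d\ge2$ with the repulsive Coulomb potential $W$, and the particle algorithm that alternates a proximal step with Gaussian noise. The proximal step is then a nonconvex problem in $dN$ variables. We prove that all its local minimizers are nearly global ones. We deduce that the algorithm, run with arbitrary local minimizers and with no regularization of $W$, has Wasserstein error $O(\tau)$ as soon as $N\ge\tau^{-d}$, up to a logarithm in the plane. Both orders are optimal. For weak coupling the bound is uniform in time.

## 1. Introduction

We prove optimal convergence rates of a forward-backward particle algorithm for
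$$\partial_t\mu=\operatorname{div}(\mu\nabla V)+\chi\operatorname{div}(\mu(\nabla G*\mu))+\Delta\mu\quad\text{in }\mathbb R^d\times(0,T),\qquad\mu(0)=\mu_0.\tag{1.1}$$
Here $d\ge2$, $\chi>0$, and $G$ is the Coulomb kernel, normalized by $-\Delta G=\delta_0$. Thus $G(x)=-\frac1{2\pi}\log|x|$ for $d=2$ and $G(x)=c_d|x|^{2-d}$ for $d\ge3$. This granular medium equation is also known as the repulsive Keller–Segel equation and as the one-species Poisson–Nernst–Planck system. Its solution is the law of each of the independent McKean–Vlasov processes
$$dY^i_t=-\nabla U_t(Y^i_t)\,dt+\sqrt2\,dB^i_t,\qquad U_t:=V+\chi G*\mu(t),\qquad Y_0^i\sim\mu_0.\tag{1.2}$$

Benko, Chlebicka, Endal and Miasojedow [2] approximate equations of this type by $N$ particles. Each step applies the proximal operator of the particle energy and then adds Gaussian noise. For convex potentials of polynomial growth they bound the squared Wasserstein error on bounded time intervals by $C(N^{(q+1)/2}\tau+N^{-1})$, where $q\ge1$ is a growth exponent, and they give a long-time counterpart. In their Section 6 they pose repulsive interactions as an open direction.

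Coulomb repulsion creates a basic obstacle. For $\mathbf y=(y^1,\dots,y^N)$ put
$$E(\mathbf y):=\frac12\sum_{i\ne j}G(y^i-y^j),\qquad P_{\mathbf x}(\mathbf y):=\sum_iV(y^i)+\frac\chi NE(\mathbf y)+\frac1{2\tau}|\mathbf y-\mathbf x|^2 .$$
The proximal step from $\mathbf x$ asks for a minimizer of $P_{\mathbf x}$, and this function is nonconvex for every $\tau>0$. For $\mathbf x=0$ the step is the ground state problem of a trapped Coulomb gas. A solver can only be expected to find a local minimizer, so a useful convergence theorem must cover all of them.

Our main idea is that for the Coulomb energy, local stability already implies an almost global variational inequality. This inequality takes over the role of convexity. It lets us compare the output of the solver with the configuration moved by the mean field.

Global minimizers of Coulomb energies are understood in great detail, see [15, 1]. Local minimizers of continuum interaction energies are studied in [6], and the continuum Coulomb discrepancy is shown in [3] to have no spurious local minima. These results do not cover local minimizers among configurations of $N$ points.

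In continuous time, Coulomb mean-field limits follow from the modulated energy method [10, 16] and, with noise, from the modulated free energy [4]. Bounds uniform in time on the torus are proved in [8]. The time-discrete analyses known to us regularize the kernel [12, 7]. For the Euler scheme with a mollified and truncated Coulomb drift, Cazacu [7] obtains the rate $N^{-1/(2d+2)}+N^{d/(2d+2)}\tau^{1/2}$ on bounded time intervals, up to arbitrarily small losses in the exponents. That result concerns Lebesgue norms of a mollified empirical measure, and it also covers attraction. Deng, Gangbo and Wang [9] prove convergence of implicit particle schemes at a fixed time step, for global minimizers and continuous potentials.

We work under the following assumptions.

**(V)** $V$ is smooth and $\lambda_V$-convex with $\lambda_V\ge0$, and each of its derivatives of order at least two is bounded.

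**(W)** $W=\chi G$ with $\chi>0$ and $d\ge2$.

**($\boldsymbol\mu_0$)** $\mu_0$ is a probability density in the Schwartz class $\mathcal S$.

**Algorithm.** Set $t_k=k\tau$ and $r:=(\chi\tau/N)^{1/d}$. A configuration $\mathbf y$ of distinct points is *admissible for* $\mathbf x$ if
$$\max_i|\nabla_iP_{\mathbf x}(\mathbf y)|\le r\qquad\text{and}\qquad D^2P_{\mathbf x}(\mathbf y)\ge-\tfrac1{8\tau}\,\mathrm{Id}.\tag{1.3}$$
Every local minimizer of $P_{\mathbf x}$ is admissible.

> **Algorithm 1** (Proximal splitting with a local solver).
> Sample $\mathbf X_0\sim\mu_0^{\otimes N}$. For $k=0,1,\dots$:
>
> (1) let $\mathbf X_{k+\frac12}$ be any configuration admissible for $\mathbf X_k$;
>
> (2) set $X^i_{k+1}:=X^i_{k+\frac12}+Z^i_{k+1}$, where $Z^i_{k+1}:=\sqrt2(B^i_{t_{k+1}}-B^i_{t_k})$.

The $B^i$ are independent Brownian motions for a filtration $(\mathcal F_t)$, and we take $\mathbf Y_0=\mathbf X_0$ in (1.2). The choice in step (1) only has to be $\mathcal F_{t_k}$-measurable, so it may be random or adversarial.

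**Main result for one proximal step.** We count close pairs by
$$\mathcal N_a(\mathbf y):=\sum_{i\ne j}\exp(-|y^i-y^j|^2/a^2).$$

**Theorem 1.** *For $d\ge2$ and $\varepsilon\in(0,1)$ there is $C=C(d,\varepsilon)$ with the following property. Let $N\ge2$, $\kappa>0$ and $\ell=\kappa^{-1/d}$. Let $\mathbf y$ be a configuration of distinct points with $D^2E(\mathbf y)\ge-\kappa\,\mathrm{Id}$. Then for every $\mathbf z\in\mathbb R^{dN}$,*
$$E(\mathbf z)\ge E(\mathbf y)+\nabla E(\mathbf y)\cdot(\mathbf z-\mathbf y)-(1+\varepsilon)\frac\kappa2|\mathbf z-\mathbf y|^2-C\kappa\ell^2\,\mathcal N_{C\ell}(\mathbf y).\tag{1.4}$$
*Moreover, $\mathcal N_{C\ell}(\mathbf y)\le C'N$ with $C'=C'(d,\varepsilon)$.*

**Corollary 1.1.** *Let $V(x)=\frac{\lambda_V}2|x|^2$ with $\lambda_V\ge0$. There is a sequence $\iota_N\to0$, depending only on $d$, such that for all $\tau,\chi>0$, all $\mathbf x$, and every local minimizer $\mathbf y$ of $P_{\mathbf x}$,*
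$$\tfrac1N\big(P_{\mathbf x}(\mathbf y)-\min P_{\mathbf x}\big)\le\iota_N\,\chi^{2/d}(\lambda_V+1/\tau)^{1-2/d}.$$

Two remarks explain these statements.

*(i)* The hypothesis concerns the Hessian at a single configuration, while (1.4) is global and has almost the same constant $\kappa$. No closeness to a smooth density is assumed.

*(ii)* Corollary 1.1 fails for general critical points. For $\mathbf x=0$, a minimizer among configurations on a line through the origin is critical by symmetry. Its empirical measure cannot approach the unique minimizer of the continuum energy, which is uniform on a ball.

**Main result for the algorithm.** Write $\mathsf m[\mathbf x]=\frac1N\sum_i\delta_{x^i}$ and
$$\omega_N:=N^{-2/d}\quad(d\ge3),\qquad\omega_N:=N^{-1}\log(1+N)\quad(d=2).$$

**Theorem 2.** *Assume* (V), (W), ($\mu_0$), *and one of the following:*

*(a) $T<\infty$;*

*(b) $T=\infty$, $\lambda_V>0$ and $\chi\le\chi_0$, for a suitable $\chi_0=\chi_0(d,V,\mu_0)\in(0,1]$.*

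*There are $C,\tau_0>0$, depending only on $d,V,\mu_0$ and, in case (a), on $\chi,T$, such that for all $\tau\le\tau_0$, $N\ge2$ and $t_k\le T$, every output of Algorithm 1 satisfies*
$$\frac1N\sum_i\mathbb E|X^i_k-Y^i_{t_k}|^2\le C\Big(\tau^2+\frac{\omega_N}\tau\Big)\qquad\text{if }\omega_N\le\tau,\tag{1.5}$$
$$\mathbb E\,W_1\big(\mathsf m[\mathbf X_k],\mu(t_k)\big)\le C\tau\qquad\text{if }\omega_N\le\tau^2.\tag{1.6}$$

We add three comments.

*(i)* The time step does not have to decrease as $N$ grows. Estimate (1.5) also bounds the squared $W_2$ distance between $\mu(t_k)$ and the law of a uniformly chosen particle, which is the quantity studied in [2].

*(ii)* The order in $\tau$ is optimal. Take $V=\frac12|x|^2$ and exact local minimizers. The interaction forces sum to zero, so the expected barycenter is multiplied by $(1+\tau)^{-k}$, against $e^{-k\tau}$ for $\mu(t_k)$.

*(iii)* The number of particles in (1.6) is optimal for $d\ge3$, and optimal up to a logarithm for $d=2$. Indeed, every measure with $N$ atoms is at $W_1$ distance at least $c(N\|\mu(t)\|_\infty)^{-1/d}$ from $\mu(t)$.

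**Organization.** Section 2 collects preliminaries. Theorem 1 and Corollary 1.1 are proved in Section 3, and Theorem 2 in Section 4. Section 5 shows that an admissible configuration can be found in polynomially many iterations. Section 6 lists open problems, and the Appendix contains two auxiliary proofs.

## 2. Preliminaries

### 2.1. Notation and basics

We write $y^{ij}=y^i-y^j$, $\langle x\rangle=(1+|x|^2)^{1/2}$ and $g_t(x)=(4\pi t)^{-d/2}e^{-|x|^2/4t}$. With $G_t:=g_t*G$ we have
$$G=G_t+\Gamma_t,\qquad\Gamma_t:=\int_0^tg_s\,ds\ge0,\qquad\int\Gamma_t=t.\tag{2.1}$$

For a signed measure $f$ with zero mass and finite first moment, let
$$\|f\|_{-1}^2:=(2\pi)^{-d}\int|\hat f(\xi)|^2|\xi|^{-2}\,d\xi.$$
This norm is dual to $\|\nabla\varphi\|_2$. We have $\iint G_{2s}\,df\,df=\|g_s*f\|_{-1}^2$, and $\iint G\,df\,df=\|f\|_{-1}^2$ if $f$ has a bounded density.

For a probability density $\nu\in\mathcal S$, the modulated energy of [10, 16] is
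$$F(\mathbf y,\nu):=\frac12\iint_{x\ne x'}G(x-x')\,df\,df=\frac{E(\mathbf y)}{N^2}-\frac1N\sum_iG*\nu(y^i)+\frac12\int(G*\nu)\,\nu,$$
where $f=\mathsf m[\mathbf y]-\nu$. In the next two statements the points $y^i$ are distinct, and $C$ depends only on $d$ and an upper bound for $\|\nu\|_\infty$.

**Lemma 2.1.** *If $2s\ge N^{-2/d}$, then $\frac12\|g_s*f\|_{-1}^2\le F(\mathbf y,\nu)+C\omega_N$.*

*Proof.* The left side decreases in $s$, so take $2s=t=N^{-2/d}$. In the splitting (2.1), the kernel $G_t$ contributes $\frac12\|g_s*f\|_{-1}^2-G_t(0)/(2N)$ to $F$. The kernel $\Gamma_t$ contributes at least $-t\|\nu\|_\infty$. Finally, $G_t(0)\le CN\omega_N$. ∎

**Proposition 2.2** (Rosenzweig–Serfaty [14, Theorem 1.1 and (1.11)]). *If $N\|\nu\|_\infty>1$ and $v$ is a Lipschitz vector field, then*
$$\Big|\iint_{x\ne x'}(v(x)-v(x'))\cdot\nabla G(x-x')\,df\,df\Big|\le C\|\nabla v\|_\infty\big(F(\mathbf y,\nu)+C\omega_N\big).$$

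### 2.2. On the existence and regularity of solutions

The estimates behind the following standard fact are given in the Appendix.

**Lemma 2.3.** *Problem (1.1) has a solution $\mu\in C^\infty([0,\infty);\mathcal S)$. If $\lambda_V>0$, every Schwartz seminorm of $\mu(t)$ and of its time derivatives is bounded uniformly in $t\ge0$ and $\chi\in(0,1]$.*

In the rest of this section and in Section 4, constants have the dependence stated in Theorem 2, and $\tau_0$ is decreased when necessary. In case (b) the constants do not depend on $\chi$, and we take $\chi_0$ so small that every $U_t$ is $\frac{\lambda_V}2$-convex.

Put
$$\mu_k:=\mu(t_k),\qquad J_k:=(\mathrm{Id}+\tau\nabla U_{t_k})^{-1},\qquad\nu_k:=(J_k)_\#\mu_k,\qquad R_k:=g_\tau*\nu_k-\mu_{k+1}.$$
Thus $J_k$ is the proximal operator of the mean field. It satisfies $|DJ_k-\mathrm{Id}|+|D^2J_k|\le C\tau$. In case (b) it also satisfies $\operatorname{Lip}J_k\le(1+\tau\lambda_V/2)^{-1}$.

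**Lemma 2.4.** *In every Schwartz seminorm, $\nu_k-\mu_k=O(\tau)$ and $R_k=O(\tau^2)$. Moreover, $\|R_k\|_{-1}\le C\tau^2$ and $\|(J_k)_\#f\|_{-1}\le(1+C\tau)\|f\|_{-1}$.*

*Proof.* For $0\le s\le\tau_0$, the curve
$$\nu^s(y):=\mu_k\big(y+s\nabla U_{t_k}(y)\big)\det\big(\mathrm{Id}+sD^2U_{t_k}(y)\big)$$
is smooth in $\mathcal S$ with bounded derivatives, and $\nu^\tau=\nu_k$. By (1.1), the curve $g_s*\nu^s-\mu(t_k+s)$ vanishes at $s=0$ together with its first derivative. Taylor's formula gives the first two claims. The third follows since $\int R_k=0$. The last one is dual to $\|\nabla(\varphi\circ J_k)\|_2\le(1+C\tau)\|\nabla\varphi\|_2$. ∎

## 3. Local stability to handle the nonconvex proximal step

By scaling, it suffices to prove Theorem 1 for $\kappa=\ell=1$. We therefore assume $D^2E(\mathbf y)+\mathrm{Id}\ge0$ and set
$$\sigma:=\sum_i\delta_{y^i},\qquad h:=G*\sigma,\qquad h_t:=g_t*h.$$
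In this section, constants depend only on $d$ and on their subscripts.

**Lemma 3.1.** *There are $\eta,C>0$ such that for $i\ne j$ and $t\ge1$,*
$$|y^{ij}|\ge4\eta,\qquad|\nabla_iE(\mathbf y)-\nabla_jE(\mathbf y)|\le C|y^{ij}|,\qquad\|D^2h_t\|_\infty\le C.$$

*Proof.* Let $h^i:=\sum_{j\ne i}G(\cdot-y^j)$. The diagonal blocks of $D^2E(\mathbf y)+\mathrm{Id}$ are $\mathrm{Id}+D^2h^i(y^i)$. As in Earnshaw's theorem, harmonicity shows that their trace is $d$. Since they are nonnegative, their norms are at most $d$.

The whole matrix is nonnegative, so the off-diagonal blocks $-D^2G(y^{ij})$ also have norm at most $d$. Since $\|D^2G(x)\|=c|x|^{-d}$, the points are separated.

Let $\varsigma$ be a smooth radial probability density supported in $B_\eta$, and let $\tilde h=\varsigma*h$. By Newton's theorem,
$$\tilde h=(\varsigma*G)(\cdot-y^i)+h^i\qquad\text{on }B_{2\eta}(y^i).$$
On this ball $|D^3h^i|\le C\sum_{j\ne i}|y^{ij}|^{-d-1}\le C$, and we already know that $|D^2h^i(y^i)|\le C$. Hence $|D^2\tilde h|\le C$ on all these balls. Outside them, $D^2\tilde h$ is harmonic and vanishes at infinity, so the bound holds everywhere.

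The second claim follows because $\nabla\tilde h(y^i)=\nabla_iE(\mathbf y)$. For the third, note that $h-\tilde h=(G-\varsigma*G)*\sigma$ has $L^1$ norm at most $C$ on every unit ball. Thus $|D^2g_t*(h-\tilde h)|\le C$ for $t\ge1$. ∎

The next proposition improves the lower bound from $-C$ to almost $-1$. Its iteration over scales is in the spirit of Caffarelli's almost-convexity estimate for the obstacle problem [5].

**Proposition 3.2.** *For every $\varepsilon\in(0,1)$ there is $t=t(d,\varepsilon)\ge1$ such that $D^2h_t\ge-(1+4\varepsilon)\mathrm{Id}$ on $\mathbb R^d$.*

*Proof.* After a rotation it suffices to bound $\partial_{11}h_t$. Write $x=(x_1,x')$. For a parameter $\gamma\in(0,1)$, fixed in Step 1, put
$$u:=-\partial_{11}h+\gamma\sigma=-(\partial_{11}+\gamma\Delta)h,\qquad u_t:=g_t*u,\qquad m(t):=\sup u_t.$$
The function $m$ is nonincreasing, and $m(1)\le C$ by Lemma 3.1. Since $-\partial_{11}h_t\le m(t)$, we must find $t$ with $m(t)\le1+4\varepsilon$.

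**Step 1. A needle-shaped cutoff.** Fix an even, positive definite $\vartheta\in C_c^\infty(B_1)$ with $\vartheta(0)=1$. Fix also $\zeta\in C_c^\infty(B_1)$ equal to $1$ near the origin. For $\alpha,\beta\in(0,1)$ define
$$\theta(x):=\vartheta(x_1,x'/\alpha),\qquad q:=(1-\theta)\big(1-\zeta(\cdot/\beta)\big)G,\qquad\phi:=-\Delta q.$$
The function $q$ is smooth, vanishes near $0$, and equals $G$ outside a compact subset of $B_1$. Hence $\phi\in C_c^\infty(B_1)$ and $\int\phi=1$. By Liouville's theorem, $\partial_{11}q=\partial_{11}G*\phi$.

For $\rho\ge1$, let $\phi_\rho=\rho^{-d}\phi(\cdot/\rho)$ and
$$b_i:=-\sum_{j\ne i}\big(1-\theta(y^{ij}/\rho)\big)\,\partial_{11}G(y^{ij}).$$
We claim that $\alpha,\beta,\gamma$ and $\rho_0\ge1$ can be chosen, depending only on $d$ and $\varepsilon$, so that
$$|b_i-(\phi_\rho*u)(y^i)|\le\varepsilon\qquad\text{for all }i\text{ and all }\rho\ge\rho_0.\tag{3.1}$$

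Indeed, away from the origin,
$$\partial_{11}q-(1-\theta)\partial_{11}G=-2\partial_1\theta\,\partial_1G-G\,\partial_{11}\theta-\partial_{11}\big(\zeta(\cdot/\beta)(1-\theta)G\big).$$
The derivatives $\partial_1\theta$ and $\partial_{11}\theta$ are bounded independently of $\alpha$, and $1-\theta$ vanishes to second order at $0$. The right side is therefore at most
$$|x|^{1-d}\big(C\,\mathbf 1_{\{|x|<1,\ |x'|<\alpha\}}+C_\alpha\mathbf 1_{\{|x|<\beta\}}\big)$$
in absolute value.

Evaluate at $y^{ij}/\rho$, multiply by $\rho^{-d}$, and sum over $j\ne i$. The balls of radius $\eta/\rho$ around these points are disjoint, so the sum is controlled by an integral. Since $\partial_{11}G$ is homogeneous of degree $-d$, for $\eta/\rho\le\min\{\alpha,\beta\}$ we obtain
$$|b_i+(\phi_\rho*\partial_{11}h)(y^i)|\le C\int_{\{|x|<2,\ |x'|<2\alpha\}}|x|^{1-d}\,dx+C_\alpha\beta.$$
The integral tends to zero with $\alpha$, because $d\ge2$. Also $\gamma|\phi_\rho*\sigma|\le C\gamma\|\phi\|_\infty$. Choosing $\alpha$, then $\beta$, then $\gamma$ proves (3.1).

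**Step 2. Localized stability.** Restrict $D^2E(\mathbf y)+\mathrm{Id}$ to displacements along the first axis. The resulting $N\times N$ matrix is nonnegative. Its off-diagonal entries are $-\partial_{11}G(y^{ij})$ and its diagonal entries are $1+\sum_{j\ne i}\partial_{11}G(y^{ij})$.

By the Schur product theorem, it stays nonnegative after entrywise multiplication by $\theta(y^{ij}/\rho)$. Test it with $w\in\mathbb R^N$ and use the usual localization identity $2w_iw_j=w_i^2+w_j^2-(w_i-w_j)^2$. This gives
$$\sum_iw_i^2(b_i-1)\le\frac12\sum_{i\ne j}(w_i-w_j)^2\,\theta(y^{ij}/\rho)\,\partial_{11}G(y^{ij}).\tag{3.2}$$

**Step 3. A good particle near the maximum.** Suppose that $m(t)\ge1+4\varepsilon$. Since $u_t$ vanishes at infinity, it attains its maximum. After a translation, the maximum point is $0$. As $\Delta u=(\partial_{11}+\gamma\Delta)\sigma$, we get
$$0\ge\Delta u_t(0)\ge\sum_i\Big(\frac{\gamma|y^i|^2}{4t^2}-\frac{1+d}{2t}\Big)g_t(y^i).$$
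Let $R^2=4(1+d)t/\gamma$. By Markov's inequality, the points in $\bar B_R$ carry at least half of $\sum_ig_t(y^i)$. Consequently,
$$0<\sigma(\bar B_{3R})\le2e^{9(1+d)/\gamma}\,\sigma(\bar B_R).\tag{3.3}$$
This doubling property is the reason for including $\gamma\sigma$ in $u$.

Take $\rho=a\sqrt t$ with $a\in(0,1)$, so that $\rho\le R$. Take $w_i=w(y^i)$, where $w$ is $R^{-1}$-Lipschitz, equals $1$ on $\bar B_R$, and vanishes outside $B_{2R}$. By separation and (3.3), the right side of (3.2) is at most
$$\frac C{R^2}\sum_{i:\,|y^i|\le3R}\ \sum_{j:\,0<|y^{ij}|\le\rho}|y^{ij}|^{2-d}\le C\frac{\rho^2}{R^2}\,\sigma(\bar B_{3R})\le C_\varepsilon a^2\sum_iw_i^2.$$
Fix $a$ with $C_\varepsilon a^2\le\varepsilon$. Then some point $y^i\in B_{2R}$ has $b_i\le1+\varepsilon$. If $t\ge t_*:=(\rho_0/a)^2$, then (3.1) gives
$$(\phi_\rho*u)(y^i)\le1+2\varepsilon.$$

**Step 4. The maximum drops.** We have
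$$\phi_\rho*u=\sum_j\rho^{-d}(\gamma\phi-\partial_{11}q)\big((\cdot-y^j)/\rho\big).$$
The gradient of $\gamma\phi-\partial_{11}q$ is bounded by $C_\varepsilon\langle x\rangle^{-d-1}$. By separation, $\phi_\rho*u$ is therefore $C_\varepsilon\rho^{-1}$-Lipschitz. Hence there is $L=L(d,\varepsilon)\ge2$ such that, with $s=t/L$,
$$\|\phi_\rho*u_s-\phi_\rho*u\|_\infty\le C_\varepsilon\sqrt s/\rho\le\varepsilon.$$

The function $v:=m(s)-u_s$ is nonnegative, and
$$(\phi_\rho*v)(y^i)\ge m(s)-1-3\varepsilon\ge\varepsilon.$$
Thus $\int_{B_\rho(y^i)}v\ge\varepsilon\rho^d/\|\phi\|_\infty$. This ball lies in $B_{3R}$, where $g_{t-s}\ge c_\varepsilon t^{-d/2}$. Therefore
$$m(t/L)-m(t)=(g_{t-s}*v)(0)\ge c_\varepsilon>0.$$

If $m(L^nt_*)\ge1+4\varepsilon$, this applies at each of the times $Lt_*,\dots,L^nt_*$. It then gives $nc_\varepsilon\le m(t_*)\le C$. Any $n>C/c_\varepsilon$ thus provides the required $t=L^nt_*$. ∎

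*Proof of Theorem 1.* Take $t$ from Proposition 3.2, and define $E_t$ as $E$ with $G_t$ in place of $G$. The measure $f=\sum_i(\delta_{z^i}-\delta_{y^i})$ has zero mass, so $\iint G_t\,df\,df\ge0$. Hence
$$E_t(\mathbf z)-E_t(\mathbf y)=\int h_t\,df+\frac12\iint G_t\,df\,df\ge\sum_i\nabla h_t(y^i)\cdot(z^i-y^i)-\frac{1+4\varepsilon}2|\mathbf z-\mathbf y|^2.$$
By (2.1), we have $E(\mathbf z)\ge E_t(\mathbf z)$ and
$$E(\mathbf y)-E_t(\mathbf y)=\frac12\sum_{i\ne j}\Gamma_t(y^{ij}),\qquad\nabla_iE(\mathbf y)-\nabla h_t(y^i)=\sum_{j\ne i}\nabla\Gamma_t(y^{ij}).$$

For $|x|\ge4\eta$ we have $\Gamma_t(x)+|\nabla\Gamma_t(x)|\le C_te^{-|x|^2/8t}$. Separation also gives $\sum_{j\ne i}e^{-|y^{ij}|^2/a^2}\le C_a$ for every $a>0$, which proves the last claim of the theorem. Together these bounds yield
$$E(\mathbf y)-E_t(\mathbf y)+\sum_i|\nabla_iE(\mathbf y)-\nabla h_t(y^i)|^2\le C_t\,\mathcal N_{\sqrt{8t}}(\mathbf y).$$
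Young's inequality gives (1.4) with $5\varepsilon$ in place of $\varepsilon$, which suffices. ∎

*Proof of Corollary 1.1.* Let $\lambda=\lambda_V+1/\tau$ and $\kappa=N\lambda/\chi$. Up to an additive constant,
$$P_{\mathbf x}=\tfrac\chi N\big(E+\tfrac\kappa2|\cdot-\mathbf c|^2\big),\qquad\mathbf c=\mathbf x/(\lambda\tau).$$
Let $\mathbf z$ be a global minimizer. Since $\mathbf y$ is critical, Theorem 1 gives
$$P_{\mathbf x}(\mathbf y)-P_{\mathbf x}(\mathbf z)\le\varepsilon\lambda|\mathbf z-\mathbf y|^2+C_\varepsilon\lambda\ell^2N.$$
By separation, $|y^i-c^i|=\kappa^{-1}|\nabla_iE(\mathbf y)|\le C\ell N^{1/d}$, and the same holds for $\mathbf z$. Since $\ell N^{1/d}=(\chi/\lambda)^{1/d}$, we may take $\iota_N=\inf_\varepsilon(C\varepsilon+C_\varepsilon N^{-2/d})$. ∎

## 4. Numerical approximation of the Coulomb problem

Throughout this section $\omega_N\le\tau$, and we write $\Theta:=\tau^2+\omega_N/\tau$. We first compare an admissible step with the step of the mean field.

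**Lemma 4.1.** *Let $\mathbf y$ be admissible for $\mathbf x$. Put $z^i=J_k(x^i)$, $\mathbf e=(\mathbf z-\mathbf y)/\tau$, and*
$$\Phi^i:=\tfrac\chi N\nabla_iE(\mathbf y)-\chi\nabla G*\nu_k(y^i).$$
*Then*
$$|\Phi^i-e^i|\le r+C\tau(1+|e^i|),\tag{4.1}$$
$$\chi F(\mathbf y,\nu_k)+\frac\tau{8N}|\mathbf e|^2\le\chi F(\mathbf z,\nu_k)+C\tau\Theta+\frac{Cr^2}{\tau N}\,\mathcal N_{Cr}(\mathbf x).\tag{4.2}$$

*Proof.* We have two expressions for $x^i$:
$$x^i=z^i+\tau\nabla U_{t_k}(z^i)=y^i+\tau\nabla V(y^i)+\tfrac{\chi\tau}N\nabla_iE(\mathbf y)-\tau\nabla_iP_{\mathbf x}(\mathbf y).\tag{4.3}$$
They give
$$\Phi^i-e^i=\nabla_iP_{\mathbf x}(\mathbf y)+\nabla U_{t_k}(z^i)-\nabla U_{t_k}(y^i)+\chi\nabla G*(\mu_k-\nu_k)(y^i).$$
Now (4.1) follows from (1.3) and Lemma 2.4.

If $\tau\|D^2V\|_\infty\le\frac18$, admissibility implies $D^2E(\mathbf y)\ge-\kappa\,\mathrm{Id}$ with $\kappa=\frac54r^{-d}$. Apply Theorem 1 with $\varepsilon=\frac15$, and use $\|D^2G*\nu_k\|_\infty\le C$. We get
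$$\chi N\big(F(\mathbf z,\nu_k)-F(\mathbf y,\nu_k)\big)\ge\tau\sum_i\Phi^i\cdot e^i-\big(\tfrac34\tau+C\tau^2\big)|\mathbf e|^2-\frac{Cr^2}\tau\,\mathcal N_{Cr}(\mathbf y).$$
By (4.1), the first two terms on the right are together at least $\frac\tau8|\mathbf e|^2-CN\tau(r^2+\tau^2)$. This step needs the almost sharp constant in (1.4).

Finally, (4.3) and the rescaled Lemma 3.1 give $|x^{ij}|\le C|y^{ij}|+2\tau r\le C'|y^{ij}|$. Hence $\mathcal N_{Cr}(\mathbf y)\le\mathcal N_{CC'r}(\mathbf x)$. ∎

By (4.3) and separation, an admissible $\mathbf y$ satisfies $|\mathbf y|\le C_{N,\tau}(1+|\mathbf x|)$. All expectations below are therefore finite.

*Proof of (1.5).* Let $\varrho_0=\mu_0$ and $\varrho_k=g_\tau*\mathsf m[\mathbf X_{k-\frac12}]$ for $k\ge1$. Let $\mathbf e_k$ be the vector from Lemma 4.1 for $\mathbf x=\mathbf X_k$ and $\mathbf y=\mathbf X_{k+\frac12}$. Define
$$A_k=\tfrac12\mathbb E\|\varrho_k-\mu_k\|_{-1}^2,\qquad S_k=\mathbb E\|\varrho_k-\mu_k\|_2^2,$$
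$$D_k=\tfrac1N\mathbb E|\mathbf e_k|^2,\qquad Q_k=\tfrac1N\mathbb E|\mathbf X_k-\mathbf Y_{t_k}|^2.$$

**Step 1. The proximal step.** Condition on $\mathcal F_{t_{k-1}}$, or on nothing if $k=0$. The $X^i_k$ are then independent. Their laws $\pi_i$ have bounded variances, and their average is $\varrho_k$. The conditional mean of $F(\mathbf z,\nu_k)$ is therefore
$$\frac12\|(J_k)_\#(\varrho_k-\mu_k)\|_{-1}^2-\frac1{2N^2}\sum_i\iint G(J_kx-J_kx')\,d\pi_i\,d\pi_i.$$
Since $-G(x)\le|x|$, Lemma 2.4 gives $\mathbb EF(\mathbf z,\nu_k)\le(1+C\tau)A_k+C/N$.

Likewise, Young's convolution inequality gives
$$\mathbb E\,\mathcal N_{Cr}(\mathbf X_k)\le CN^2r^d\,\mathbb E\|\varrho_k\|_2^2\le C\chi\tau N(1+S_k).$$
We have $r^2\le(\chi\tau)^{2/d}\tau$. For small $\tau_0$, estimate (4.2) thus yields
$$\chi\,\mathbb EF(\mathbf X_{k+\frac12},\nu_k)+\frac\tau8D_k\le\chi(1+C\tau)A_k+\frac{\chi\tau}{16}S_k+C\tau\Theta.\tag{4.4}$$

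**Step 2. The Gaussian step.** Let $f=\mathsf m[\mathbf X_{k+\frac12}]-\nu_k$. The derivative of $\frac12\|g_s*f\|_{-1}^2$ in $s$ is $-\|g_s*f\|_2^2$, and $\|g_s*f\|_2$ decreases in $s$. Lemma 2.1 with $s=\tau/2$ therefore gives
$$\tfrac12\|g_\tau*f\|_{-1}^2+\tfrac\tau2\|g_\tau*f\|_2^2\le F(\mathbf X_{k+\frac12},\nu_k)+C\omega_N.$$
Since $g_\tau*f=\varrho_{k+1}-\mu_{k+1}-R_k$, the expectation of the left side is at least $(1-\tau)A_{k+1}+\frac\tau4S_{k+1}-C\tau^3$. Combining this with (4.4), we obtain
$$\chi A_{k+1}+\frac{\chi\tau}4S_{k+1}+\frac\tau8D_k\le\chi(1+C\tau)A_k+\frac{\chi\tau}8S_k+C\tau\Theta.\tag{4.5}$$

**Step 3. Trajectories.** Itô's formula for $\nabla U_t(Y^i_t)$ gives
$$Y^i_{t_{k+1}}=J_k(Y^i_{t_k})+Z^i_{k+1}+\xi'+\xi'',$$
where $\mathbb E[\xi'\mid\mathcal F_{t_k}]=0$, $\mathbb E|\xi'|^2\le C\tau^3$ and $\mathbb E|\xi''|^2\le C\tau^4$. On the other hand,
$$X^i_{k+1}=J_k(X^i_k)-\tau e^i_k+Z^i_{k+1}.$$
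Subtracting and using Young's inequality, we find
$$Q_{k+1}\le(1+\beta\tau)Q_k+C_1\tau D_k+C\tau^3.$$
Here $\beta=C$ in case (a), and $\beta=-\lambda_V/2$ in case (b).

Set $b=1/(16C_1)$ and $\mathcal L_k=\chi A_k+\frac{\chi\tau}4S_k+bQ_k$. Then $\mathcal L_0=0$, and by (4.5),
$$\mathcal L_{k+1}+\frac\tau{16}D_k\le\mathcal L_k+\tau\Big(C_2\chi A_k-\frac\chi8S_k+\beta bQ_k\Big)+C\tau\Theta.\tag{4.6}$$
In case (a), Grönwall's lemma gives $\mathcal L_k\le C\Theta$.

**Step 4. Infinite horizon.** The density $\varrho_k$ is a conditional mean of $\mathsf m[\mathbf X_k]$, and the $Y^i_{t_k}$ are independent with law $\mu_k$. Hence
$$\mathbb E|\hat\varrho_k(\xi)-\hat\mu_k(\xi)|^2\le C|\xi|^2(Q_k+N^{-1}).$$
Splitting the frequencies at $|\xi|=\Lambda$, we get
$$A_k\le\frac{S_k}{2\Lambda^2}+C\Lambda^d(Q_k+N^{-1}).$$
Take $\Lambda^2=8(C_2+1)$. In case (b), the bracket in (4.6) is then at most
$$-\chi A_k-\frac\chi{16}S_k-\Big(\frac{\lambda_Vb}2-C\chi\Big)Q_k+\frac CN\le-c\mathcal L_k+C\Theta,$$
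provided that $\chi_0$ is small. So again $\mathcal L_k\le C\Theta$. This proves (1.5). ∎

Estimates (4.4) and (4.6) also give, for every interval $I$ of length at most one,
$$\chi\,\mathbb EF(\mathbf X_{k+\frac12},\nu_k)\le C\Theta,\qquad\sum_{k:\ t_k\in I,\ t_{k+1}\le T}\tau D_k\le C\Theta.\tag{4.7}$$

When $\omega_N=\tau^2$, estimate (1.5) gives only an error of order $\sqrt\tau$. To recover the order $\tau$, we use that the singular part of the error is quadratic in the fluctuation.

Fix $n$ with $t_n\le T$ and a Lipschitz function $\varphi$. Define backward in time
$$\varphi_n=\varphi,\qquad\psi_k=g_\tau*\varphi_{k+1},\qquad\varphi_k=\psi_k\circ J_k\qquad(0\le k<n).$$
Put $s_k=t_n-t_k$ and $K_k=s_k^{-1/2}e^{-cs_k}$. The following smoothing estimate is proved in the Appendix.

**Lemma 4.2.** *For a suitable $c>0$,*
$$\operatorname{Lip}\varphi_{k+1}+\|\nabla\psi_k\|_\infty+\|D^2\psi_k\|_\infty\le CK_k\operatorname{Lip}\varphi,\qquad\|\nabla\psi_k\|_\infty\le CK_k\|\varphi\|_\infty.$$

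*Proof of (1.6).* Now $\omega_N\le\tau^2$. Hence $\Theta\le2\tau$ and $r\le N^{-1/d}\le\tau$, and (4.7) gives $D_k\le C$. Let $\mathsf w_k=\mathbb EW_1(\mathsf m[\mathbf X_k],\mu_k)$.

**Step 1. Decomposition.** Define
$$I^i_k(\varphi)=\psi_k(X^i_{k+\frac12})-\psi_k(J_kX^i_k),\qquad M^i(\varphi)=\varphi(X^i_n)-\int\varphi_0\,d\mu_0-\sum_{k<n}I^i_k(\varphi).\tag{4.8}$$
Let $I_k$ and $M$ be their averages over $i$. Telescoping gives
$$M^i(\varphi)=\varphi_0(X^i_0)-\int\varphi_0\,d\mu_0+\sum_{k<n}\Big(\varphi_{k+1}(X^i_{k+1})-\psi_k(X^i_{k+\frac12})\Big).$$
These are martingale increments, conditionally independent for different $i$. Thus the $M^i(\varphi)$ are centered and pairwise uncorrelated.

Moreover, $\int\varphi_0\,d\mu_0-\int\varphi\,d\mu_n=\sum_{k<n}\int\varphi_{k+1}R_k$. Lemmas 2.4 and 4.2 therefore give
$$\Big|\int\varphi\,d(\mathsf m[\mathbf X_n]-\mu_n)\Big|\le|M(\varphi)|+\sum_{k<n}|I_k(\varphi)|+C\tau\operatorname{Lip}\varphi.\tag{4.9}$$

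**Step 2. The interaction.** Let $\operatorname{Lip}\varphi\le1$. Write $v=\nabla\psi_k$, $\mathbf y=\mathbf X_{k+\frac12}$ and $f=\mathsf m[\mathbf y]-\nu_k$. By Taylor's formula and (4.1),
$$\Big|I_k(\varphi)+\frac\tau N\sum_iv(y^i)\cdot\Phi^i\Big|\le CK_k\tau^2\Big(1+\frac{|\mathbf e_k|^2}N\Big).$$
Since $\nabla G$ is odd,
$$\frac1N\sum_iv(y^i)\cdot\Phi^i=\frac\chi2\iint_{x\ne x'}(v(x)-v(x'))\cdot\nabla G(x-x')\,df\,df-\chi\int G*\operatorname{div}(\nu_kv)\,df.$$

Proposition 2.2 bounds the first term by $CK_k\chi(F(\mathbf y,\nu_k)+C\omega_N)$. It applies because $N$ is large and the moment bounds keep $\|\nu_k\|_\infty$ away from zero.

In the second term, the integrand has Lipschitz constant at most $C\|\operatorname{div}(\nu_kv)\|_{L^1\cap L^\infty}\le CK_k$. Also,
$$W_1(\mathsf m[\mathbf y],\nu_k)\le2W_1(\mathsf m[\mathbf X_k],\mu_k)+\tau N^{-1/2}|\mathbf e_k|.$$
With (4.7), we conclude that
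$$\mathbb E\sup_{\operatorname{Lip}\varphi\le1}|I_k(\varphi)|\le C\tau K_k(\tau+\chi\mathsf w_k).\tag{4.10}$$

**Step 3. Reduction of the test functions.** Let $p=d+1$, $L=\tau^{-1/(4p)}$ and $s=N^{-2/d}$. Put $w(x)=\langle x\rangle^p\zeta(x/L)$, where $\zeta$ is smooth and $\mathbf 1_{B_1}\le\zeta\le\mathbf 1_{B_2}$. For $\operatorname{Lip}\varphi\le1$ and $\varphi(0)=0$, set
$$u=\langle x\rangle^{-p}\varphi,\qquad\varphi^\sharp=w\,(g_s*u).$$
We have $|u|\le\langle x\rangle^{1-p}$ and $|\nabla u|\le C\langle x\rangle^{-p}$. Hence
$$\|u\|_{H^1}\le C,\qquad\operatorname{Lip}\varphi^\sharp\le C,\qquad|\varphi-\varphi^\sharp|\le C\tau+|x|\mathbf 1_{\{|x|>L\}}.$$

All moments of $\mu_n$ are bounded, $Q_n\le C\tau$, and
$$|X|\mathbf 1_{\{|X|>L\}}\le2|Y|\mathbf 1_{\{|Y|>L/2\}}+4|X-Y|^2.$$
Replacing $\varphi$ by $\varphi^\sharp$ in the dual formula for $\mathsf w_n$ therefore costs at most $C\tau$.

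**Step 4. The noise.** Let $w_\xi(x)=w(x)e^{\mathrm i\xi\cdot x}$. Since $M^i$ is centered, the constant in (4.8) can be dropped when bounding its variance. By orthogonality and Lemma 4.2,
$$N\,\mathbb E|M(w_\xi)|^2\le\frac2N\sum_i\mathbb Ew(X^i_n)^2+\frac{CL^{2p}}N\sum_i\mathbb E\Big(\sum_{k<n}\tau K_k|e^i_k|\Big)^2.$$
The first term is bounded, because $w(X)^2\le C\langle Y\rangle^{2p}+CL^{2p}|X-Y|^2$ and $L^{2p}Q_n\le C$. By the Cauchy–Schwarz inequality and (4.7), the second term is at most
$$CL^{2p}\Big(\sum_{k<n}\frac\tau{s_k}e^{-cs_k}\Big)\Big(\sum_{k<n}\tau e^{-cs_k}D_k\Big)\le C\tau^{1/2}\log(1/\tau)\le C.$$

Fourier inversion gives $M(\varphi^\sharp)=(2\pi)^{-d}\int\hat u(\xi)e^{-s|\xi|^2}M(w_\xi)\,d\xi$. Since $\|u\|_{H^1}\le C$, we get
$$\mathbb E\sup_\varphi|M(\varphi^\sharp)|^2\le\frac CN\int\frac{e^{-2s|\xi|^2}}{1+|\xi|^2}\,d\xi\le C\omega_N\le C\tau^2.\tag{4.11}$$

**Step 5. Conclusion.** Apply (4.9) to $\varphi^\sharp$ and use (4.10) and (4.11). For every $n\ge0$ with $t_n\le T$,
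$$\mathsf w_n\le C\tau+C\chi\sum_{k<n}\tau K_k\mathsf w_k.$$
Choose $\Lambda\ge0$ so that
$$C\chi\int_0^\infty s^{-1/2}e^{-(c+\Lambda)s}\,ds\le\tfrac12.$$
In case (b) we take $\Lambda=0$ and decrease $\chi_0$. Induction gives $\mathsf w_n\le2C\tau e^{\Lambda t_n}$, which proves (1.6) in both cases. ∎

## 5. Computing an admissible proximal step

Condition (1.3) asks only for an approximate second-order critical point. We use the following consequence of [13, Theorem 1]. Suppose that a function has an $L$-Lipschitz Hessian and exceeds its infimum by $\Delta_0$ at the starting point. Then the cubically regularized Newton method reaches a point with gradient of norm at most $a$ and Hessian at least $-b\,\mathrm{Id}$ within
$$1+C\Delta_0\big(L^{1/2}a^{-3/2}+L^2b^{-3}\big)$$
iterations, where $C$ is universal.

**Proposition 5.1.** *Assume* (V), *$\tau\le1$ and $\tau\|D^2V\|_\infty\le\frac18$. For every $\mathbf x$, an admissible configuration can be found in at most $C(N/\tau)^p(1+|\mathbf x|^2)$ cubic Newton iterations, where $C=C(d,V,\chi)$ and $p$ is universal.*

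*Proof.* Let $\kappa=\frac54r^{-d}$, and define $\eta$ by $|\mathbb S^{d-1}|\eta^d=1/(2d\kappa)$. Let $\tilde G$ be the convolution of $G$ with a fixed smooth, radially nonincreasing probability density, rescaled to be supported in $B_\eta$. Define $\tilde E$ and $\tilde P_{\mathbf x}$ with $\tilde G$ in place of $G$.

The Hessian of $\tilde P_{\mathbf x}$ is Lipschitz with constant $C(1+\eta^{-d-1})$. Since $V$ is convex and $|\nabla\tilde G|\le C\eta^{1-d}$,
$$\tilde P_{\mathbf x}(\mathbf x)-\inf\tilde P_{\mathbf x}\le C\big(N+|\mathbf x|^2+N\eta^{2-2d}\big).$$
Started at $\mathbf x$, the method therefore finds within the stated number of iterations a point $\mathbf y$ that satisfies (1.3) for $\tilde P_{\mathbf x}$.

We show that the smoothing is inactive at $\mathbf y$. We have $D^2\tilde E(\mathbf y)+\kappa\,\mathrm{Id}\ge0$ and $\Delta\tilde G\le0$. The trace argument of Lemma 3.1 then gives $\|D^2\tilde G(y^{ij})\|\le d\kappa$.

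For $0<|x|\le\eta$, the tangential eigenvalue of $-D^2\tilde G(x)$ is the mass of the mollifier in $B_{|x|}$ divided by $|\mathbb S^{d-1}||x|^d$. By monotonicity it is at least $2d\kappa$, and this extends to $x=0$ by continuity. Thus all distances $|y^{ij}|$ exceed $\eta$. By Newton's theorem, $\tilde P_{\mathbf x}=P_{\mathbf x}$ near $\mathbf y$, so $\mathbf y$ is admissible. ∎

## 6. Comments on extensions and open problems

*(i)* For large $\chi$, Theorem 2 is proved only on bounded time intervals. We do not know whether its bounds are then uniform in time.

*(ii)* Theorem 1 uses the harmonicity of $G$ and the repulsive sign. Other Riesz kernels and the attractive Keller–Segel equation are not covered. Theorem 2 also excludes the superquadratic confinements allowed in [2].

*(iii)* The iteration in Proposition 3.2 gives a very large constant $C(d,\varepsilon)$. The true decay of $\iota_N$ in Corollary 1.1 is open.

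*(iv)* For fixed $N$, estimate (1.5) deteriorates as $\tau\to0$. This matches the fact that, in continuous time, the modulated energy alone handles noise only for kernels less singular than Coulomb, see [11, Section 1.4]. Steps smaller than $N^{-1/d}$ cannot improve the order of the empirical Wasserstein error.

## Appendix

*Proof of Lemma 2.3.* Local existence is the usual Picard iteration on linear Fokker–Planck equations. We give the a priori bounds that continue the solution and yield the uniformity.

The equation can be written as
$$\partial_t\mu=\Delta\mu+\nabla U_t\cdot\nabla\mu+\mu(\Delta V-\chi\mu).$$
By the maximum principle, $\chi\|\mu\|_\infty\le\max\{\chi\|\mu_0\|_\infty,\|\Delta V\|_\infty\}$. Hence the field $b=\chi\nabla G*\mu$ is bounded, uniformly for $\chi\le1$. For $p\ge2$ it follows that
$$\frac d{dt}\int\langle x\rangle^p\mu\le\int\big(-p\lambda_V\langle x\rangle^p+C_p\langle x\rangle^{p-1}\big)\mu.$$
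This bounds all moments, uniformly in time if $\lambda_V>0$.

For $m\ge1$, Moser's product inequality gives
$$\|D^m(\mu b)\|_2\le C\big(\|b\|_\infty\|D^m\mu\|_2+\chi\|\mu\|_\infty\|D^{m-1}\mu\|_2\big)\le C\|\mu\|_{H^m}.$$
After integrating by parts in the term with $\nabla V$, we obtain
$$\frac d{dt}\|D^m\mu\|_2^2\le-\|D^{m+1}\mu\|_2^2+C\|\mu\|_{H^m}^2\le-\|D^m\mu\|_2^2+C.$$
The last step uses $|\hat\mu|\le1$. Bounds on all moments and all Sobolev norms control the Schwartz seminorms by interpolation. Time derivatives are then controlled by the equation. ∎

*Proof of Lemma 4.2.* The Gaussian reverse Poincaré inequality reads
$$|g_\tau*u|^2+2\tau|\nabla g_\tau*u|^2\le g_\tau*|u|^2.$$
Together with Jensen's inequality, it gives for $s\ge0$
$$|g_\tau*u|^2+2(s+\tau)|\nabla g_\tau*u|^2\le g_\tau*\big(|u|^2+2s|\nabla u|^2\big).$$

Apply this with $s=s_{k+1}$, first to $u=\varphi_{k+1}$ and then to the components of $\nabla\varphi_{k+1}$. Recall that $|DJ_k-\mathrm{Id}|+|D^2J_k|\le C\tau$. As long as $s_k\le2$, composition with $J_k$ therefore increases the two suprema below by at most a factor $1+C\tau$. Induction gives
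$$\sup\big(|\psi_k|^2+2s_k|\nabla\psi_k|^2\big)\le C\|\varphi\|_\infty^2,\qquad\sup\big(|\nabla\psi_k|^2+2s_k|D^2\psi_k|^2\big)\le C(\operatorname{Lip}\varphi)^2.$$

For $s_k>2$, use $\operatorname{Lip}\varphi_k\le\operatorname{Lip}J_k\cdot\operatorname{Lip}\varphi_{k+1}$. This gives a bounded factor in case (a) and exponential decay in case (b). Combine it with the first estimate on the first unit of backward time, and with the second estimate on the last one. ∎
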